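# A Short Analysis of RepUCB for Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** RepUCB, due to Lin and Moothedath, estimates the $r$-dimensional subspace shared by $T$ linear bandits in $\mathbb R^d$ and then plays optimistically in each task. We give a short proof of its confidence and regret guarantees, including the spectral estimate that the original analysis imports. Two identities drive the proof. Given the rewards, the truncated spectral matrix is a column rescaling of the parameter matrix plus Gaussian noise. Up to noise and regularization, the online estimate is an orthogonal projection of the true parameter. We recover the original confidence radius and, for the optimistic phase, the original $\widetilde O(\sqrt{drNT})$ regret bound. The printed theorems are false verbatim; in particular, the regret bound misses a cost that is linear in the length of exploration. We prove corrected statements and give counterexamples to the printed ones.

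## 1. Introduction

When the reward parameters of several bandit tasks lie in one low-dimensional subspace, their data can be pooled to learn it. Each task then has only a few coefficients left to estimate. RepUCB [1] follows this plan. It explores for $N_1$ of its $N$ rounds, computes a spectral estimate of the subspace, and runs ridge regression on that subspace with optimistic action selection.

The guarantees in [1] are a confidence set (Theorem 3.1 there) and the resulting regret bound (Theorem 3.2 there). The proof expands the estimation error into four terms and bounds each against a test vector. It also invokes a subspace estimate that is not stated in [1]. The sample condition and probability used match [2, Theorem 2.2].

**Contributions:** We prove the whole chain from three standard concentration inequalities. One projection identity replaces the term-by-term expansion. Conditioning on the rewards gives the subspace estimate without sample splitting and without quoting a $\sin\Theta$ theorem.

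Our statements differ from those printed in [1] in four ways. Section 4 shows that the printed version fails in each case.

1. Exploration has Gaussian features and noise, as in [2]. No such distributional assumption is stated in [1]. The optimistic phase allows arbitrary bounded actions and sub-Gaussian noise.
2. For $T=O(d)$, our sample condition and exponential failure probability are the printed ones. For $T\gg d$ they are modified.
3. Covering all tasks at once costs a union bound. In the simplified radius, $r$ becomes $\max\{r,2\}$.
4. The printed regret bound is proved for the optimistic phase, and for the total regret when $N_1=O(\sqrt{dN})$.

**Related Work:** Linear bandits with a shared representation are studied in [3, 4, 5]. Confidence sets built on an estimated subspace appear in [5, 6, 7]. Our projection step is the classical best-approximation argument for Galerkin methods, known as Céa's lemma. The passage from confidence sets to regret is the standard one from [8].

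The truncated spectral estimator is analyzed in [9, 10, 2] by computing its mean, bounding its deviation, and applying Wedin's theorem. Its data-dependent threshold couples all the summands. The simplest earlier proof we know [10] treats noiseless data and computes the threshold from separate samples. Avoiding that split takes an additional sandwiching argument in [9]. These proofs have $d+T$ in the sample condition, so they support the condition printed in [1] only for $T=O(d)$.

The conditional mean of a feature given its reward is already used in [2, Lemma 3.8]. We keep the whole conditional law, in the spirit of the Gaussian decompositions used for single-index models [11]. Only a scalar comparison then remains of the sandwiching argument. Our perturbation step is a simple form of the one-sided bound of Cai and Zhang [12]. Cai, Chakraborty and Kpotufe [13] use that bound to obtain sharp rates for multi-task subspace estimation. We claim no new estimation rate.

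## 2. Problem Formulation and Notations

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $s_j(A)$ for the $j$th largest singular value. For $d\times r$ matrices with orthonormal columns, let
$$\mathrm{SD}(B_1,B_2)=\|(I-B_1B_1^\top)B_2\|=\sqrt{1-s_r(B_1^\top B_2)^2}.$$
This is symmetric in its arguments. A random variable $\xi$ is $\nu$-sub-Gaussian if $\mathbb Ee^{a\xi}\le e^{a^2\nu^2/2}$ for all real $a$. A random matrix $A$ is $\nu$-sub-Gaussian if $a^\top Aa'$ is so for all unit vectors $a,a'$. As in [1], $\widetilde O$ hides logarithms and the constants $\mu,L$ defined below.

**Problem Setting:** In round $n\le N$, task $t\le T$ plays $x_{n,t}\in\mathcal X_{n,t}\subset\mathbb R^d$ and observes $y_{n,t}=x_{n,t}^\top\theta_t^\star+\eta_{n,t}$. With $x_{n,t}^\star$ a best available action, the regret is
$$\mathcal R_{N,T}=\sum_{n,t}(x_{n,t}^\star-x_{n,t})^\top\theta_t^\star=\mathcal R^1+\mathcal R^2.$$
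Here $\mathcal R^1$ covers the first $N_1$ rounds and $\mathcal R^2$ covers the remaining $M=N-N_1\ge1$ rounds.

**Assumption 2.1.** The matrix $\Theta^\star=[\theta_1^\star\cdots\theta_T^\star]$ has rank $r$, left singular vectors $B^\star\in\mathbb R^{d\times r}$, and extreme nonzero singular values $\sigma_{\max}^\star=\kappa\sigma_{\min}^\star$. For some $\mu\ge1$ and all $t$,
$$\|\theta_t^\star\|\le S:=\mu\sqrt{r/T}\,\sigma_{\max}^\star.$$

The condition $l\le\|\theta_t^\star\|\le u$ of [1] implies this with $\mu=u/l$, because $Tl^2\le r\sigma_{\max}^{\star2}$.

**Assumption 2.2.** For $n\le N_1$, the variables $x_{n,t}\sim\mathcal N(0,I_d)$ and $\eta_{n,t}\sim\mathcal N(0,\sigma^2)$ are all independent, with $\sigma>0$.

For example, each task may pick uniformly among $k$ independent standard Gaussian candidates.

**Assumption 2.3.** For $n>N_1$, the set $\mathcal X_{n,t}$ is compact and lies in the ball of radius $L$ about the origin. Given the past and $x_{n,t}$, the noise $\eta_{n,t}$ is $\sigma$-sub-Gaussian.

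Put
$$\mathrm{NSR}=T\sigma^2/\sigma_{\min}^{\star2},\qquad K=\mu^2\kappa^2(r\kappa^2+\mathrm{NSR}).$$
We use three standard inequalities.

**(F1)** [8, Theorem 1]. Let $a_j\in\mathbb R^r$ be predictable, and let $\eta_j$ be adapted and conditionally $\sigma$-sub-Gaussian. Set $V_m=\lambda I+\sum_{j\le m}a_ja_j^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $m\ge0$,
$$\Big\|\sum_{j\le m}a_j\eta_j\Big\|_{V_m^{-1}}\le\sigma\sqrt{2\log\big(\det(V_m/\lambda)^{1/2}/\delta\big)}.$$

**(F2)** [14, Lemma 1]. Let $g_i$ be independent standard Gaussians, and let the weights $w_i\in[0,w]$ sum to one. For $x>0$, we have $|\sum_iw_ig_i^2-1|\le2\sqrt{wx}+2wx$ with probability at least $1-2e^{-x}$.

**(F3)** For $\tau>0$, a $\nu$-sub-Gaussian $p\times q$ matrix satisfies $\|A\|\le5\nu\sqrt{p+q+\tau}$ with probability at least $1-e^{-\tau}/5$. Indeed, $\|A\|$ is at most twice the maximum of $a^\top Aa'$ over at most $9^{p+q}$ fixed pairs of unit vectors [15, Section 4.4], and $9^{p+q}e^{-25(p+q+\tau)/8}\le e^{-\tau}/5$.

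## 3. Analysis of the RepUCB Algorithm

The algorithm has parameters $\lambda>0$, $\delta_0>0$ and $\delta\in(0,1)$.

**Algorithm (RepUCB [1]).**

1. After the exploration rounds, set
$$\alpha=\frac{9\mu^2\kappa^2}{N_1T}\sum_{n\le N_1,\,t}y_{n,t}^2,\qquad \tilde y_{n,t}=y_{n,t}\mathbf 1\{y_{n,t}^2\le\alpha\}.$$
Let $X$ be the $d\times T$ matrix with columns $N_1^{-1}\sum_{n\le N_1}\tilde y_{n,t}x_{n,t}$. Let $\widehat B$ hold its top $r$ left singular vectors.

2. For $n\ge N_1$, with sums over $N_1<j\le n$, define
$$\bar V_{n,t}=\lambda I+\sum_jx_{j,t}x_{j,t}^\top,\qquad V_{n,t}=\widehat B^\top\bar V_{n,t}\widehat B,\qquad \widehat\theta_{n,t}=\widehat BV_{n,t}^{-1}\widehat B^\top\sum_jx_{j,t}y_{j,t}.$$
The confidence set is $\beta_{n,t}=\{\theta:\|\widehat\theta_{n,t}-\theta\|_{\bar V_{n,t}}\le b_{n,t}\}$, where
$$b_{n,t}=\sigma\sqrt{2\log\frac{\det(V_{n,t}/\lambda)^{1/2}}{\delta}}+(1+\delta_0)\sqrt\lambda\,S+2\sqrt{n-N_1}\,L\delta_0S.$$

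3. In round $n>N_1$, choose $(x_{n,t},\tilde\theta_{n,t})$ to maximize $x^\top\theta$ over $\mathcal X_{n,t}\times\beta_{n-1,t}$, and play $x_{n,t}$.

Fix $\tau\ge d$ and $C=10^5$, a constant we have not optimized. Our sample condition is
$$N_1T\ge CK\max\{T,\ \tau/\delta_0^2\}.\tag{1}$$

### 3.1. Estimation of the Shared Representation

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2 and condition (1), $\mathrm{SD}(\widehat B,B^\star)\le\delta_0$ with probability at least $1-e^{-\tau}$.*

*Proof.* For $\delta_0\ge1$ the conclusion holds without any sample condition, so let $\delta_0<1$. Rescale the rewards so that $\sigma_{\min}^\star=1$, and put $\epsilon^2=K/(N_1T)$. By (1),
$$20\epsilon\sqrt{d+T+\tau}\le\tfrac18,\qquad 20\epsilon\sqrt{d+r+\tau}\le\tfrac18\delta_0.\tag{2}$$
Write $y_{n,t}=\sqrt{v_t}\,g_{n,t}$, where $v_t=\|\theta_t^\star\|^2+\sigma^2$ and the $g_{n,t}$ are independent standard Gaussians.

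*Step 1: the threshold.* We have $\mathbb E\alpha=9\mu^2\kappa^2(\|\Theta^\star\|_F^2/T+\sigma^2)$ and $r\le\|\Theta^\star\|_F^2\le r\kappa^2$. Hence
$$9(S^2+\sigma^2)\le\mathbb E\alpha\le9N_1\epsilon^2.\tag{3}$$
So $\alpha/\mathbb E\alpha$ is an average of the $g_{n,t}^2$ with weights at most $\mu^2\kappa^2/(N_1T)\le\epsilon^2$. By (F2) with $x=3\tau$, it lies in $[\frac12,\frac32]$ except with probability $2e^{-3\tau}\le\frac25e^{-\tau}$. On this event,
$$4\max_tv_t\le\alpha\le16N_1\epsilon^2.\tag{4}$$

*Step 2: conditioning on the rewards.* The Gaussian vectors $z_{n,t}=x_{n,t}-y_{n,t}\theta_t^\star/v_t$ are uncorrelated with the rewards, and so are independent of them. Their covariances are $I-\theta_t^\star\theta_t^{\star\top}/v_t\preceq I$. Substituting into the definition of $X$ gives
$$X=\Theta^\star D+E,\qquad D=\operatorname{diag}(\rho_t),\quad \rho_t=\frac1{N_1}\sum_ng_{n,t}^2\mathbf 1\{y_{n,t}^2\le\alpha\},\tag{5}$$
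where $E$ has columns $N_1^{-1}\sum_n\tilde y_{n,t}z_{n,t}$.

Given the rewards, $\alpha$ and $D$ are fixed, and these columns are independent centered Gaussians with covariance at most $(\alpha/N_1)I$. When (4) holds, $E$ is therefore conditionally $4\epsilon$-sub-Gaussian. Then (F3) and (2) give $\|E\|\le1/8$.

*Step 3: the signal.* By (4), $\rho_t\ge\rho_t':=N_1^{-1}\sum_ng_{n,t}^2\mathbf 1\{g_{n,t}^2\le4\}$. The $\rho_t'$ are independent, with common mean $\bar\rho=0.738\ldots$. By Hoeffding's lemma and (3), each $S(\rho_t'-\bar\rho)$ is sub-Gaussian with parameter $2S/\sqrt{N_1}\le2\epsilon$. Let $D'=\operatorname{diag}(\rho_t')$. Applying (F3) to a $1\times T$ matrix gives
$$\|\Theta^\star(D'-\bar\rho I)\|_F\le\big\|\big(S(\rho_t'-\bar\rho)\big)_{t\le T}\big\|\le1/16.$$
Since $D^2\succeq D'^2$, it follows that
$$s_r(X)\ge s_r(\Theta^\star D')-\|E\|\ge\bar\rho-\tfrac1{16}-\tfrac18>\tfrac12.$$

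*Step 4: the subspace.* Let $P=B^\star B^{\star\top}$ and $F=(I-P)X=(I-P)E$. As a function of $PX$, choose $Q\in\mathbb R^{T\times r}$ with orthonormal columns whose span contains the rows of $PX$. The covariances in Step 2 commute with $P$, so $F$ is independent of $PX$ given the rewards. Thus $FQ$ is a conditionally $4\epsilon$-sub-Gaussian $d\times r$ matrix, and (F3) and (2) give $\|FQ\|\le\delta_0/8$.

Since $X(I-QQ^\top)=F(I-QQ^\top)$,
$$(I-P)XX^\top=FQQ^\top X^\top+F(I-QQ^\top)F^\top.$$
Multiply on the right by $\widehat B\widehat\Sigma^{-2}$, where $\widehat\Sigma=\operatorname{diag}(s_1(X),\dots,s_r(X))$. The left side becomes $Z:=(I-P)\widehat B$. Using $\|X^\top\widehat B\widehat\Sigma^{-2}\|=1/s_r(X)$ and $F^\top\widehat B=F^\top Z$, we obtain
$$\|Z\|\le\frac{\|FQ\|}{s_r(X)}+\frac{\|F\|^2\|Z\|}{s_r(X)^2}\le\frac{\delta_0}4+\frac{\|Z\|}{16}.$$
Hence $\mathrm{SD}(\widehat B,B^\star)=\|Z\|\le\delta_0$. Step 1 and the three uses of (F3) fail with total probability at most $e^{-\tau}$. ∎

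**Remark:** The earlier proofs cover the case $\tau=d+T$. In that case Step 2 already gives $\|E\|\le\delta_0/8$, and Step 4 can be replaced by one line:
$$\tfrac12\mathrm{SD}(\widehat B,B^\star)\le\|(I-\widehat B\widehat B^\top)\Theta^\star D\|\le s_{r+1}(X)+\|E\|\le2\|E\|.$$
The matrix $Q$ is needed only for the weaker sample requirement when $T\gg d$.

### 3.2. Construction of Confidence Sets

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 and condition (1) hold. For each task $t$, with probability at least $1-\delta-e^{-\tau}$,*
$$\theta_t^\star\in\beta_{n,t}\quad\text{for all }N_1\le n\le N.$$
*This holds for all tasks simultaneously with probability at least $1-T\delta-e^{-\tau}$. If $\delta_0=1/(L\sqrt M)$, the same conclusions hold with the radius*
$$b_n'=\sigma\sqrt{\max\{r,2\}\log\frac{1+(n-N_1)L^2/\lambda}{\delta}}+\Big(\sqrt\lambda+\frac{\sqrt\lambda}{L\sqrt M}+2\Big)S,$$
*which satisfies $b_n'\ge b_{n,t}$.*

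*Proof.* Drop the indices $n,t$, and put $m=n-N_1$ and $\xi=\sum_{N_1<j\le n}x_j\eta_j$. The matrix $\Pi=\widehat BV^{-1}\widehat B^\top\bar V$ is the orthogonal projection onto the range of $\widehat B$ for the inner product defined by $\bar V$. Since $\sum_jx_jy_j=\bar V\theta^\star-\lambda\theta^\star+\xi$,
$$\widehat\theta=\Pi\theta^\star+\widehat BV^{-1}\widehat B^\top(\xi-\lambda\theta^\star).\tag{6}$$
In the $\bar V$-norm, $\Pi\theta^\star$ is at least as close to $\theta^\star$ as $\widehat B\widehat B^\top\theta^\star$ is. Also $\|\widehat BV^{-1}a\|_{\bar V}=\|a\|_{V^{-1}}$ for every $a\in\mathbb R^r$. On the event of Proposition 3.1, therefore,
$$
\begin{aligned}
\|\widehat\theta-\theta^\star\|_{\bar V}
&\le\|\widehat B^\top\xi\|_{V^{-1}}+\lambda\|\widehat B^\top\theta^\star\|_{V^{-1}}+\|(I-\widehat B\widehat B^\top)\theta^\star\|_{\bar V}\\
&\le\|\widehat B^\top\xi\|_{V^{-1}}+\sqrt\lambda\,S+\sqrt{\lambda+mL^2}\;\delta_0S.
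\end{aligned}
$$
The matrix $\widehat B$ is known at time $N_1$, so (F1) applies with $a_j=\widehat B^\top x_j$. With probability at least $1-\delta$, it bounds the last line by $b_{n,t}$ for all $n$. A union bound gives the claim for all tasks. Finally, $b_{n,t}\le b_n'$ follows from $\det(V/\lambda)\le(1+mL^2/\lambda)^r$ and $m\le M$. ∎

**Remark:** Let $T=O(d)$ and $\delta_0<1$, and take $\tau=d+T$. Then (1) is, up to the constant, the hypothesis $N_1T\gtrsim Kd/\delta_0^2$ of [1]. For $\delta_0=1/(L\sqrt M)$ it is their second hypothesis, $N_1T\gtrsim KdL^2M$. The failure probability is $\delta+e^{-(d+T)}$. The radius $b_{n,t}$ is exactly theirs, and so is $b_n'$ for $r\ge2$.

Gaussianity enters only through Proposition 3.1. For any other exploration scheme, the proof applies with $e^{-\tau}$ replaced by $\Pr(\mathrm{SD}(\widehat B,B^\star)>\delta_0)$.

### 3.3. Regret Analysis

**Theorem 3.3.** *Suppose Assumptions 2.1–2.3 hold and $N_1T\ge CK\max\{T,\tau L^2M\}$. Run RepUCB with $\delta_0=1/(L\sqrt M)$ and with $\delta/T$ in place of $\delta$ in the radii. With probability at least $1-\delta-e^{-\tau}$,*
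$$
\begin{aligned}
\mathcal R^2&\le2T\max\{b_N',LS\}\sqrt{2dM\log(1+ML^2/\lambda)}\\
&=\widetilde O\Big(\sigma_{\min}^\star\sqrt{drNT}\,\Big(\sqrt{\mathrm{NSR}}+\big(\sqrt\lambda+\sqrt{\lambda/M}+1\big)\kappa\Big)\Big).
\end{aligned}\tag{7}
$$
*Suppose also that each exploration action set consists of $k$ standard Gaussian candidates. Then, with probability at least $1-2\delta-e^{-\tau}$, both (7) and*
$$\mathcal R^1\le2N_1TS\sqrt{2\log(2kN_1T/\delta)}\tag{8}$$
*hold. In particular, $\mathcal R_{N,T}$ obeys the $\widetilde O$ bound in (7) whenever $N_1=O(\sqrt{dN})$.*

*Proof.* Work on the simultaneous event of Theorem 3.2. Fix a task and put $\omega_n=\|x_n\|_{\bar V_{n-1}^{-1}}$. By optimism, the regret of round $n>N_1$ is at most $x_n^\top(\tilde\theta_n-\theta^\star)\le2b_N'\omega_n$. It is also at most $2LS$, and hence at most $2\max\{b_N',LS\}\min\{1,\omega_n\}$. Since $\det\bar V_n=(1+\omega_n^2)\det\bar V_{n-1}$,
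$$\sum_{n>N_1}\min\{1,\omega_n^2\}\le2\sum_{n>N_1}\log(1+\omega_n^2)=2\log\det(\bar V_N/\lambda)\le2d\log(1+ML^2/\lambda).$$
Cauchy–Schwarz and a sum over tasks give the first line of (7). The second follows from
$$T\sigma=\sigma_{\min}^\star\sqrt{T\,\mathrm{NSR}},\qquad TS=\mu\kappa\sigma_{\min}^\star\sqrt{rT}.$$

With probability at least $1-\delta$, all $kN_1T$ exploration candidates satisfy $|x^\top\theta_t^\star|\le S\sqrt{2\log(2kN_1T/\delta)}$. This gives (8), and the formula for $TS$ gives the last claim. ∎

**Remark:** Short exploration is compatible with the sample condition when there are many tasks. Take $\tau=d$, $N_1=\lceil CK\rceil$, $N\ge N_1^2$ and $T\ge dL^2N$. By contrast, a sample condition with $d+T$ in place of $d$ forces $N_1\ge CKL^2(N-N_1)$, so a constant fraction of the horizon is spent exploring however large $T$ is.

## 4. Counterexamples to the Printed Statements

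This section accounts for the four changes listed in the introduction. The proofs above do not depend on it.

**Exploration regret.** Fix an instance, put $N_1=N-1$, and let $N\to\infty$. The hypothesis of [1, Theorem 3.2] eventually holds, and its bound is $\widetilde O(\sqrt N)$. Uniform exploration on $\{\pm e_1,\dots,\pm e_d\}$ meets the printed assumptions, and each round costs task $t$ an expected regret of $\|\theta_t^\star\|_\infty$. With two independent Gaussian candidates, the cost is $\|\theta_t^\star\|/\sqrt\pi$. In both cases the law of large numbers gives $\mathcal R_{N,T}=\Omega(N)$ with probability tending to one.

The proof in [1] applies the Azuma–Hoeffding inequality to these regrets, which are not centered. Since $\sum_t\|\theta_t^\star\|\ge\|\Theta^\star\|_F^2/S\ge TS/(\mu\kappa)^2$, the order $N_1TS$ in (8) is correct for constant $\mu,\kappa$.

**Setting for the remaining examples.** Take $d=2$, $r=1$, standard Gaussian noise, and $\theta_t^\star=\theta$ for all $t$. Then $\mu=\kappa=1$, $S=\|\theta\|$ and $K=1+S^{-2}$. After exploration, offer the action sets $\{e_1\}$ and $\{e_2\}$ alternately, so that $L=1$.

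After an even number $m$ of these rounds, $\bar V=(\lambda+m/2)I$. The estimation error in the $\bar V$-norm is then at least $\mathrm{SD}(\widehat B,B^\star)S\sqrt{m/2}$, while $b_{n,t}=2\delta_0S\sqrt m+O(\sqrt{\log m})$. So coverage fails for large $m$ whenever $\mathrm{SD}(\widehat B,B^\star)>3\delta_0$. The first claim of [1, Theorem 3.1] puts no upper limit on $m$.

**The exploration distribution.** Let $\theta=e_1+e_2$ and explore on $\{\pm e_1\}$. Then $\widehat B=\pm e_1$ and $\mathrm{SD}(\widehat B,B^\star)=1/\sqrt2$ for every sample size. Bounded actions alone therefore do not suffice.

**The term $T$ in (1).** Use Gaussian exploration with $N_1=1$, $\theta=he_1$ and $\delta_0=0.05$. Let $h\to0$, with $T=O(h^{-2})$ large enough for the printed hypothesis. The span of $\widehat B$ depends only on the pairs $(x,|y|)$. Relative to $h=0$, one pair has likelihood ratio $\cosh(h\zeta y)e^{-h^2\zeta^2/2}$, where $\zeta=e_1^\top x$. Its second moment is $\mathbb E\cosh(h^2\zeta^2)=1+O(h^4)$.

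The $\chi^2$-divergence of all $T$ pairs is thus $(1+O(h^4))^T-1\to0$. At $h=0$ the direction of $\widehat B$ is uniform, so $\mathrm{SD}(\widehat B,B^\star)>3\delta_0$ with limiting probability above $0.9$. This is the weak-signal regime discussed in [13].

**The exponent in the failure probability.** Use Gaussian exploration with $\|\theta\|=1$ and any fixed $N_1$. Let $T\to\infty$ with $\delta_0=a/\sqrt T$, where the constant $a$ is large enough for the printed hypothesis. Two choices of $\theta$ at angle $7\delta_0$ give exploration laws with Kullback–Leibler divergence $\mathrm{KL}\le49a^2N_1/2$.

For large $T$, no $\widehat B$ is within subspace distance $3\delta_0$ of both. By the Bretagnolle–Huber inequality, the two failure probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. For small $\delta$ and large $T$, they cannot both be at most $\delta+e^{-c(d+T)}$.

**The union bound and rank one.** Use Gaussian exploration with $\theta=e_1$, $\lambda=1/2$ and $M=1$. Let $N_1\to\infty$, so that $\widehat B\to\pm e_1$. The error of task $t$ converges in law to $|\eta_t-\frac12|/\sqrt{3/2}$, with independent standard Gaussians $\eta_t$. The printed radii do not grow with $T$, so the probability of covering all tasks tends to zero as $T\to\infty$.

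Moreover, the printed simplified radius is $\sqrt{\log(1/\delta)}+O(1)$ here. A single task exceeds it with probability $\delta^{3/4+o(1)}$ as $\delta\to0$, which is larger than $\delta$.

## 5. Conclusion

The analysis of RepUCB rests on identities (5) and (6). The first turns the spectral step into Gaussian matrix denoising, even though the threshold depends on the data. The second bounds the effect of an inexact subspace by a best-approximation error. Together they give the confidence sets of [1] and its regret bound for the optimistic phase, under the corrected hypotheses. Random exploration adds a cost of order $N_1TS$, which stays within that bound when $N_1=O(\sqrt{dN})$.
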